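\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Expect}{\mathsf{E}}
\newcommand{\ADD}{\mathsf{ADD}}
\newcommand{\Ca}{\mathbf{C}_\alpha}

\begin{document}
\title{A Short Proof of Bayesian Optimality for Change Detection in Statistically Periodic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Banerjee, Gurram, and Whipps that a constant threshold is asymptotically optimal for Bayesian change detection in independent and periodically identically distributed (i.p.i.d.) processes. The lower and upper bounds are both obtained by examining one log-likelihood ratio at a fixed lag after the change. No running maximum is needed in the lower bound, and no last exit time or second moment in the upper bound. It is shown that the upper bound, as originally stated, fails for some very heavy-tailed priors, and it is proved for exactly those priors for which it is true. The companion results on periodic Markov decision processes (MDPs) and periodic thresholds are also derived in a few lines.
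\end{abstract}

\section{Introduction}
A quickest change detection procedure watches a random sequence whose law switches at an unknown time, and tries to announce the switch promptly but not prematurely. Two kinds of results are known for the Bayesian version of this problem. For i.i.d.\ observations and a geometric prior, a threshold on the posterior probability of change is exactly optimal \cite{shir63,shir78}. For more general models, the same rule is optimal to first order as the false alarm probability vanishes, provided that the log-likelihood ratio obeys a strengthened law of large numbers \cite{tv05,tart17}.

Banerjee, Gurram, and Whipps \cite{bgw} studied independent observations with periodically varying densities. They showed that the exactly optimal policy is periodic, and that a constant threshold nevertheless attains the optimal first-order delay $|\log\alpha|/(I+d)$. Here $\alpha$ bounds the false alarm probability, $I$ is the average Kullback-Leibler divergence over a period, and $d$ is the tail exponent of the prior. We take the latter result, Theorems 5.1 and 5.2 of \cite{bgw}, as their main theorem. Its proof there verifies the hypotheses of the general theory in \cite{tv05}. The simplest published route we know is that of Tartakovsky \cite{tart17}. Both routes have two technical ingredients.
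\begin{enumerate}
\item The lower bound requires control of the running maximum of the log-likelihood ratio, as in Lai \cite{lai98}.
\item The upper bound requires a rate in the law of large numbers. This is the integrability of a last exit time in \cite{bgw,tv05}, and a complete convergence hypothesis in \cite{tart17}. For geometric priors, \cite[Theorem 3.3]{tart17} avoids the rate, and any second moment, by cutting time into independent cycles.
\end{enumerate}

In this paper, we prove the theorem directly, using two observations. First, whether a rule has stopped by time $n$ is decided by the first $n$ observations. We may therefore change measure at $n$ instead of at the stopping time. The maximum then never appears, and the weak law of large numbers suffices. Second, the reciprocal of a likelihood ratio has mean at most one. The only tail that can delay detection is therefore automatically exponential, and this gives a pathwise bound on the delay.

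The tools are classical. The fixed-time change of measure is the converse argument for Stein's lemma \cite{cover}, and Saha and Ramdas \cite[Appendix B.3]{saha} use it in a non-Bayesian change detection problem. The exponential estimate is Chernoff's \cite{chernoff}. The device of keeping a single term of the Shiryaev statistic comes from \cite{tv05,tart17}.

The model is described in Section~\ref{sec:model}. In Sections~\ref{sec:mdp} and~\ref{sec:exact}, we recover the exact optimality results, Theorems 3.1--3.3 and 4.1 of \cite{bgw}, and prove the threshold structure. Starting from value iteration lets one short argument replace the separate proofs in \cite{bgw}. This is the standard method for nonnegative costs \cite{strauch,hll}, and we claim no new idea for it.

In Section~\ref{sec:asymp}, which does not depend on those two sections, we prove the main theorem as Theorems~\ref{thm:LB} and~\ref{thm:UB}. One correction to its statement is unavoidable. When $d=0$, \cite{bgw} puts no further restriction on the prior, whereas \cite{tart17} assumes finite entropy. We give a prior with $d=0$ for which every admissible rule has delay at least a constant times $1/\alpha$. We also show that the condition under which we prove the upper bound is necessary, so that every true case of the original statement is covered.

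\section{Mathematical Model}\label{sec:model}
\begin{definition}[\cite{bgw}]
A sequence of independent random variables is i.p.i.d.\ with period $T$ if its marginal densities repeat after $T$ steps.
\end{definition}

Let $\{f_n\}$ and $\{g_n\}$ be $T$-periodic sequences of densities with respect to a $\sigma$-finite measure, written $dy$. Under $\Prob_k$, the observations $Y_1,Y_2,\ldots$ are independent, and $Y_n$ has density $f_n$ for $n<k$ and $g_n$ for $n\ge k$. Under $\Prob_\infty$ there is no change. The change point $\nu\in\{1,2,\ldots\}$ has prior $\pi=\{\pi_k\}$, and $\Prob^\pi$ is the joint law of $\nu$ and the observations. Put
\[
\mathcal F_n=\sigma(Y_1,\ldots,Y_n),\qquad \Gamma_n=\Prob^\pi(\nu>n),\qquad p_n=\Prob^\pi(\nu\le n\mid\mathcal F_n).
\]
Since $\Prob_k=\Prob_\infty$ on $\mathcal F_n$ when $k>n$,
\begin{equation}\label{eq:pre}
\Prob^\pi(B\cap\{\nu>n\})=\Gamma_n\Prob_\infty(B),\qquad B\in\mathcal F_n.
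\end{equation}

\subsection{The Classical Shiryaev Problem}
For $0<\alpha<1$, let $\Ca$ be the class of stopping times $\tau$ with $\Prob^\pi(\tau<\nu)\le\alpha$. The problem is to minimize
\[
\ADD(\tau)=\Expect^\pi[(\tau-\nu)^+]
\]
over $\Ca$. On this class, the conditional delay $\Expect^\pi[\tau-\nu\mid\tau\ge\nu]$ lies between $\ADD(\tau)$ and $\ADD(\tau)/(1-\alpha)$. All asymptotic statements below therefore apply to both delays.

\subsection{The Shiryaev Problem With Periodic Penalties}
Here the prior is geometric with parameter $\rho\in(0,1)$, and we also allow the change to have occurred by time $0$ with probability $p_0=p$. Write $\tilde p=p+(1-p)\rho$ and
\[
h_n(p,y)=\tilde p\,g_{n+1}(y)+(1-\tilde p)f_{n+1}(y).
\]
Given $\mathcal F_n$, the observation $Y_{n+1}$ has density $h_n(p_n,\cdot)$, and Bayes' rule gives
\begin{equation}\label{eq:update}
p_{n+1}=\tilde p_n\,g_{n+1}(Y_{n+1})/h_n(p_n,Y_{n+1}).
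\end{equation}
For nonnegative $T$-periodic delay penalties $\kappa_n$ and false alarm penalties $\lambda_n$, the optimal cost is
\begin{equation}\label{eq:Jstar}
J^*(p)=\inf_{\tau\ge0}\Expect\Big[\sum_{n<\tau}\kappa_np_n+\lambda_\tau(1-p_\tau)\Big],
\end{equation}
where the last term is zero if $\tau=\infty$. Allowing $\tau=\infty$ does not change the infimum. If some $\kappa_n$ is positive, finite cost forces $\tau<\infty$ a.s. Otherwise, large constant times have cost tending to zero.

\section{Control of Periodic MDPs}\label{sec:mdp}
Consider real states $X_{n+1}=\phi_n(X_n,U_n,W_n)$ with controls $U_n$ in a finite set $\mathbb U$. Given the history up to and including $U_n$, the disturbance $W_n$ has law $t_n(\cdot\mid X_n,U_n)$. The maps $\phi_n$, the kernels $t_n$, and the costs $c_n\ge0$ are Borel and $T$-periodic in $n$. For a discount factor $\beta\in[0,1]$ and a policy $\Pi$, which may use the whole history, put
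\[
V_\Pi(x)=\Expect\Big[\sum_{n\ge0}\beta^nc_n(X_n,U_n,W_n)\Bigm|X_0=x\Big],\qquad V^*=\inf_\Pi V_\Pi.
\]
For Borel $J$ with values in $[0,\infty]$, and with $0\cdot\infty=0$, define
\[
\Psi^{(\ell)}J(x)=\min_{u\in\mathbb U}\int\big[c_\ell(x,u,w)+\beta J(\phi_\ell(x,u,w))\big]\,t_\ell(dw\mid x,u),
\qquad \Psi=\Psi^{(0)}\cdots\Psi^{(T-1)}.
\]
Call Borel maps $\mu_0,\ldots,\mu_{T-1}$ \emph{greedy for $J$} if each $\mu_\ell(x)$ attains the minimum in $\Psi^{(\ell)}(\Psi^{(\ell+1)}\cdots\Psi^{(T-1)}J)(x)$. Such maps exist: order $\mathbb U$ and take the first minimizer.

\medskip
\begin{theorem}\label{thm:mdp}
We have $\Psi^j0\uparrow V^*$ as $j\to\infty$, and $V^*=\Psi V^*$. Any maps that are greedy for $V^*$, repeated with period $T$, form an optimal policy.
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\section{Exactly Optimal Detection in I.P.I.D. Processes}\label{sec:exact}
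For problem \eqref{eq:Jstar}, the operators become
\begin{equation}\label{eq:stopop}
\Psi^{(\ell)}J(p)=\min\Big\{\lambda_\ell(1-p),\ \kappa_\ell\,p+\int J\Big(\frac{\tilde p\,g_{\ell+1}(y)}{h_\ell(p,y)}\Big)h_\ell(p,y)\,dy\Big\}.
\end{equation}

\begin{theorem}\label{thm:exact}
With these operators, $J^*=\Psi J^*=\lim_j\Psi^j0$. There is a $T$-periodic sequence $A_n\in[0,1]$ such that $\inf\{n\ge0:p_n\ge A_n\}$ is optimal in \eqref{eq:Jstar}.
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\section{Asymptotic Optimality of a Constant Threshold}\label{sec:asymp}
We return to a general prior. Throughout this section we assume, as in \cite{bgw}, that each divergence $D_i=D(g_i\,\|\,f_i)$ is finite and that
\begin{equation}\label{eq:assume}
I=\frac1T\sum_{i=1}^TD_i>0,\qquad -\frac{\log\Gamma_n}{n}\to d\in[0,\infty).
\end{equation}
Note that any $n$ consecutive $D_i$ have a sum within $TI$ of $nI$. Define
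\[
Z_i=\log\frac{g_i(Y_i)}{f_i(Y_i)},\qquad S_{k,n}=\sum_{i=k}^nZ_i,\qquad \Lambda_m=S_{\nu,\nu+m}-\log\Gamma_{\nu+m}\quad(m\ge0).
\]
Under $\Prob_k$, the $Z_i$ with $i\ge k$ are independent and integrable with means $D_i$, and their laws are the same as under $\Prob_1$. Split $S_{k,k+m}$ by residues modulo $T$ into sums of i.i.d.\ terms. The weak law of large numbers, applied for each value of $\nu$, gives
\begin{equation}\label{eq:lln}
\Lambda_m/m\to I+d\quad\text{in $\Prob^\pi$-probability}.
\end{equation}
Finiteness of the $D_i$ makes $\Prob_k$ absolutely continuous with respect to $\Prob_\infty$ on $\mathcal F_n$, with density $e^{S_{k,n}}$ for $k\le n$. Together with \eqref{eq:pre}, this gives the posterior odds
\begin{equation}\label{eq:odds}
\frac{p_n}{1-p_n}=\frac1{\Gamma_n}\sum_{k\le n}\pi_ke^{S_{k,n}}.
\end{equation}

\subsection{A Lower Bound for All Stopping Rules}
\begin{theorem}\label{thm:LB}
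As $\alpha\to0$,
\[
\inf_{\tau\in\Ca}\ADD(\tau)\ge\frac{|\log\alpha|}{I+d}\,(1+o(1)).
\]
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\subsection{Delay of the Periodic-Shiryaev Rule}
Let
\[
\tau_{ps}=\inf\{n\ge1:p_n>1-\alpha\},\qquad H_\alpha=\Expect^\pi[\log(1/\pi_\nu);\ \tau_{ps}\ge\nu].
\]
The quantity $H_\alpha$ is at most the entropy $H(\pi)=\Expect^\pi\log(1/\pi_\nu)$ of the prior.

\medskip
\begin{theorem}\label{thm:UB}
The rule $\tau_{ps}$ belongs to $\Ca$. For each $0<\theta<I+d$, there is a finite constant $C$, independent of $\alpha$, such that
\begin{equation}\label{eq:finite}
\ADD(\tau_{ps})\le\frac{|\log\alpha|+H_\alpha}{\theta}+C.
\end{equation}
Consequently, if $H_\alpha=o(|\log\alpha|)$, and in particular if $H(\pi)<\infty$, then as $\alpha\to0$,
\begin{equation}\label{eq:main}
\ADD(\tau_{ps})\sim\inf_{\tau\in\Ca}\ADD(\tau)\sim\frac{|\log\alpha|}{I+d}.
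\end{equation}
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}
\medskip

From $\log(1/\pi_k)\le2\log k+1/(k^2\pi_k)$ we get $H(\pi)\le2\Expect^\pi\log\nu+2$. Thus \eqref{eq:main} holds whenever $\Expect^\pi\log\nu<\infty$, which includes every prior with $d>0$.

\subsection{Complements}
Neither of the next two results is used in proving \eqref{eq:main}. The first shows that Theorem~\ref{thm:UB} loses nothing by its condition on the prior.

\medskip
\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item If $\ADD(\tau_{ps})\le(1+o(1))|\log\alpha|/(I+d)$, then $H_\alpha=o(|\log\alpha|)$.
\item There is a prior with $d=0$ such that, for any densities satisfying our assumptions,
\[
\liminf_{\alpha\to0}\ \alpha\inf_{\tau\in\Ca}\ADD(\tau)>0.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}
\medskip

Theorem 5.2 of \cite{bgw} also asserts, as an intermediate step, the integrability of the last exit times
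\[
L_\epsilon^{(k)}=\sup\{n\ge1:|n^{-1}S_{k,k+n-1}-I|>\epsilon\},\qquad\sup\emptyset=0.
\]
(The factor $n^{-1}$ is placed as in the proof there.) For completeness we prove this too, by a periodic version of Kingman's bound \cite{kingman}.

\medskip
\begin{theorem}\label{thm:last}
If $\Expect_1Z_i^2<\infty$ for $i=1,\ldots,T$, then $\sup_k\Expect_kL_\epsilon^{(k)}<\infty$ for every $\epsilon>0$. In particular, $\sum_k\pi_k\Expect_kL_\epsilon^{(k)}<\infty$.
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\section{Conclusion}
We showed that the asymptotic optimality of a constant threshold for i.p.i.d.\ processes follows from two comparisons with $\Lambda_m$. An admissible rule is unlikely to have stopped while $\Lambda_m$ is well below $|\log\alpha|$, and the Shiryaev rule must have stopped once $\Lambda_m$ exceeds $|\log\alpha|+\log(1/\pi_\nu)$. Periodicity serves only to give $\Lambda_m$ a linear drift, uniformly in the change point. The first-order formula holds precisely when the mean contribution $H_\alpha$ of the extra term is $o(|\log\alpha|)$.

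\appendix

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mdp}]
Each $\Psi^{(\ell)}$ is monotone. It also commutes with increasing limits, by monotone convergence and the finiteness of $\mathbb U$. Since $\Psi0\ge0$, the iterates $\Psi^j0$ increase to a Borel function $V$ with $\Psi V=V$.

For any policy started at $x$ and any Borel $J\ge0$, conditioning successively on the history at times $jT-1,\ldots,0$ gives
\[
\Expect\Big[\sum_{n<jT}\beta^nc_n(X_n,U_n,W_n)+\beta^{jT}J(X_{jT})\Big]\ge\Psi^jJ(x).
\]
Taking $J=0$ and letting $j\to\infty$ shows that $V^*\ge V$. Now take $J=V$ and a policy $\Pi^*$ that repeats maps greedy for $V$. Since $\Psi V=V$, every conditioning step is an equality, and the right side is $V(x)$. Dropping the terminal term and letting $j\to\infty$ gives $V_{\Pi^*}\le V$. Hence $V_{\Pi^*}=V^*=V$.
\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
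Apply Theorem~\ref{thm:mdp} with $\beta=1$, state $p_n$, disturbance $Y_{n+1}$, and transition \eqref{eq:update}. The controls are to continue, or to stop and enter a cost-free absorbing state. This gives the first assertion.

If $J\ge0$ is bounded and concave, then $(a,b)\mapsto(a+b)J(a/(a+b))$, taken to be zero at the origin, is concave on $[0,\infty)^2$. The integral in \eqref{eq:stopop} is then concave in $\tilde p\in[0,1]$. So each $\Psi^{(\ell)}$ preserves concavity, and $J^*$ is concave and bounded by $\lambda_0$.

Take $J=\Psi^{(\ell+1)}\cdots\Psi^{(T-1)}J^*$ in \eqref{eq:stopop}. The cost of continuing minus the cost of stopping is concave in $p$ and nonnegative at $p=1$. It is continuous on $[0,1)$, where $0<\tilde p<1$. It is therefore nonnegative exactly on an interval $[A_\ell,1]$. Stopping on these intervals is greedy for $J^*$, hence optimal.
\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:LB}]
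Let $\tau\in\Ca$, $x\in\mathbb R$, and $n\ge k$. Changing measure on $\mathcal F_n$ and using \eqref{eq:pre},
\[
\Prob_k(\tau\le n,\ S_{k,n}-\log\Gamma_n\le x)\le e^x\,\Gamma_n\Prob_\infty(\tau\le n)=e^x\,\Prob^\pi(\tau\le n<\nu)\le\alpha e^x.
\]
Put $n=k+m$ and average over $k$ to obtain
\[
\Prob^\pi(\tau-\nu\le m)\le\alpha e^x+\Prob^\pi(\Lambda_m>x).
\]
Fix $\theta>\theta'>I+d$, and take $m=\lfloor|\log\alpha|/\theta\rfloor$ and $x=\theta'm$. The first term on the right is at most $\alpha^{1-\theta'/\theta}$, and the second tends to zero by \eqref{eq:lln}. Thus
\begin{equation}\label{eq:inprob}
\sup_{\tau\in\Ca}\Prob^\pi\big(\tau-\nu\le|\log\alpha|/\theta\big)\to0.
\end{equation}
It follows that $\inf_{\Ca}\ADD\ge(1-o(1))|\log\alpha|/\theta$. Let $\theta\downarrow I+d$.
\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:UB}]
The false alarm probability is $\sum_n\Expect^\pi[1-p_n;\,\tau_{ps}=n]\le\alpha$.

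Fix $0<\epsilon<I+d-\theta$. We have $\Expect_1e^{-Z_i}\le\int f_i\,dy=1$, and $(e^{-sZ_i}-1)/s$ decreases to $-Z_i$ as $s$ decreases from $1$ to $0$. By monotone convergence, there is an $s>0$ such that, for each of the $T$ phases,
\[
\Expect_1e^{-sZ_i}\le1-s(D_i-\epsilon)\le e^{-s(D_i-\epsilon)}.
\]
Independence and $\Gamma_{\nu+m}\le\Gamma_m$ now give
\[
\Expect^\pi e^{-s\Lambda_m}\le\Gamma_m^s\,e^{sTI-s(m+1)(I-\epsilon)}=e^{-sm(I+d-\epsilon+o(1))}.
\]
Hence the random variable
\[
\xi=\sup_{m\ge0}\,(\theta m-\Lambda_m)^+\le\frac1s\sum_{m\ge0}e^{s(\theta m-\Lambda_m)}
\]
is integrable. It does not depend on $\alpha$.

If $\tau_{ps}>\nu+m$, the odds at time $\nu+m$ are below $1/\alpha$. Keeping only the term $k=\nu$ in \eqref{eq:odds} gives $\pi_\nu e^{\Lambda_m}<1/\alpha$, so that
\[
\theta m\le\Lambda_m+\xi\le|\log\alpha|+\log(1/\pi_\nu)+\xi.
\]
This holds for every $m\ge0$ with $m<\tau_{ps}-\nu$. Therefore
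\[
\tau_{ps}-\nu\le1+\frac{|\log\alpha|+\log(1/\pi_\nu)+\xi}{\theta}.
\]
Integrating over $\{\tau_{ps}\ge\nu\}$ proves \eqref{eq:finite} with $C=1+\Expect^\pi\xi/\theta$. Letting $\alpha\to0$ and then $\theta\uparrow I+d$, and using Theorem~\ref{thm:LB}, gives \eqref{eq:main}.
\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}]
Let $\ADD(\tau)<\infty$ and $N=(\tau-\nu+1)^+$. Put $Q=\pi_\nu^{-1}e^{-N-S_{\nu,\tau}}$ on $\{\tau\ge\nu\}$, and $Q=0$ elsewhere. Since $\Expect_k[e^{-S_{k,n}};\tau=n]\le\Prob_\infty(\tau=n)$ for $k\le n$,
\[
\Expect^\pi Q\le\sum_n\Prob_\infty(\tau=n)\sum_{k\le n}e^{-(n-k+1)}\le1.
\]
From $\log Q\le Q$ we get $\log(1/\pi_\nu)\le Q+\sum_{i=\nu}^\tau(1+|Z_i|)$ on $\{\tau\ge\nu\}$. Under $\Prob_k$, the variable $Z_i$ is independent of $\{\tau\ge i\}$. So, with $\gamma=1+\max_i\Expect_1|Z_i|$, for every integer $K\ge0$,
\begin{equation}\label{eq:entropy}
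\Expect^\pi[\log(1/\pi_\nu);\ \tau\ge\nu>K]\le1+\gamma+\gamma\,\Expect^\pi[(\tau-\nu)^+;\ \nu>K].
\end{equation}

1) Write $b=|\log\alpha|/(I+d)$ and fix $K$. By \eqref{eq:inprob}, the event $\{\nu\le K\}$ contributes at least $(1-\Gamma_K-o(1))b$ to $\ADD(\tau_{ps})$. By hypothesis, its complement then contributes at most $(\Gamma_K+o(1))b$. The contribution of $\{\nu\le K\}$ to $H_\alpha$ is bounded, so \eqref{eq:entropy} gives $\limsup H_\alpha/b\le\gamma\Gamma_K$. Let $K\to\infty$.

2) Divide the positive integers into consecutive blocks $B_1,B_2,\ldots$ with $|B_j|=2^{4^j}$, and spread mass $2^{-j}$ uniformly over $B_j$. For $n\in B_j$ with $j\ge2$, we have $\Gamma_n\ge2^{-j}$ and $n>2^{4^{j-1}}$, so $d=0$. Given $\alpha\le1/4$, choose $j$ with $2\alpha\le2^{-j}<4\alpha$. Every $\tau\in\Ca$ satisfies
\[
\Prob^\pi(\tau\ge\nu,\ \nu\in B_j)\ge2^{-j}-\alpha\ge2^{-j-1},
\]
and $\log(1/\pi_\nu)\ge4^j\log2$ on this event. Thus \eqref{eq:entropy} with $K=0$ yields
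\[
1+\gamma+\gamma\,\ADD(\tau)\ge2^{j-1}\log2>\frac{\log2}{8\alpha}.
\]
\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:last}]
We may work under $\Prob_1$. Let $\delta=\epsilon/2$, fix a sign, and put
\[
\eta_i=\pm(Z_i-D_i)-\delta,\qquad M_{k,n}=\max_{0\le j\le n}\sum_{i=k}^{k+j-1}\eta_i.
\]
Then $0\le M_{k,n}\le M_{k,n+1}=(\eta_k+M_{k+1,n})^+$, and $\eta_k$ is independent of $M_{k+1,n}$. Squaring gives
\[
\Expect_1M_{k,n}^2\le\Expect_1\eta_k^2-2\delta\,\Expect_1M_{k+1,n}+\Expect_1M_{k+1,n}^2.
\]
Sum over $k=1,\ldots,T$. The second moments of the maxima are finite and cancel by periodicity, leaving
\[
2\delta\sum_{k=1}^T\Expect_1M_{k,n}\le\sum_{k=1}^T\Expect_1\eta_k^2.
\]
So the increasing limits $M_k^{\pm}=\lim_nM_{k,n}$, one for each sign, have means bounded uniformly in $k$. Finally,
\[
|S_{k,k+n-1}-nI|\le\delta n+M_k^++M_k^-+TI,
\]
whence $L_\epsilon^{(k)}\le(M_k^++M_k^-+TI)/\delta$.
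\end{IEEEproof}

\end{document}
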